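# The Price of Wrong Labels in Active Classification of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An active classifier chooses how to interact with an object whose class is one of $M$ unknown Markov decision processes (MDPs). It is trained on episodes that end with a label. We ask how much accuracy is lost when each label is wrong with probability at most $\eta$. A passive classifier loses $O(\eta)$. We prove that the optimal loss of an active classifier trained on polynomially many episodes is, up to logarithmic factors,

$$\min\{1,\ \eta\sqrt{Md},\ \sqrt{\eta d}\},$$

where $d$ is the number of state-action pairs. First, we give a learner that attains this rate without knowing $\eta$ and with only logarithmic dependence on the horizon. Second, we prove a matching lower bound under mild size conditions. The amplification persists when the errors come from one fixed rule that never sees the learner's policy. With two classes, two actions, $N_S$ states and logarithmic horizon, noise of rate $N_S^{-1/2+\gamma}$ then reduces every polynomial-sample learner to chance, although a perfect classifier exists.

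## 1. Introduction

A clinic wants to learn a diagnostic protocol. It gives each patient a sequence of tests and treatments, watches the response, and later obtains a diagnosis from a specialist. A rover that learns to identify rocks is in the same position: it drills and heats a sample, and a geologist later names it. In both cases the final verdict is the only supervision, and it is sometimes wrong. The mistakes may depend on the procedure, because the expert reads the record that the procedure produced.

When the procedure is fixed in advance, such mistakes do little harm. Wrong labels of rate $\eta$ change the measured accuracy of every decision rule by at most $\eta$. An active learner must also find the procedure. There are too many procedures to try, so it has to extrapolate from some to others, and this can magnify the noise.

We work in the model of Ghosh and Topcu, which builds on Wu et al. (2019). Each class is an MDP, and the class is disclosed after each training episode. Ghosh and Topcu give a PAC learner and point out that classification can amplify errors in the learned models. They assume correct labels, as do the regret bounds for latent MDPs with context in hindsight (Kwon et al., 2021; Zhou et al., 2023).

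We remove that assumption and ask two questions. How much accuracy can a learner guarantee? How much must every learner lose? Let there be $N_S$ states and $N_A$ actions, and put

$$d=N_SN_A,\qquad \Phi(\eta)=\min\{\eta\sqrt{Md},\ \sqrt{\eta d}\}.$$

For the first question, Theorem 5 gives loss $\tilde O(\Phi(\eta))+\epsilon$ from polynomially many episodes. It also covers objects that are only approximately Markov. That learner is not computationally efficient. Theorem 13 learns the models in polynomial time and keeps the optimal exponent of $d$, at a polynomial cost in $M$ and the horizon.

For the second question, Theorem 9 shows that $n$ episodes leave a loss of $\Omega(\min\{1,\Phi(\eta)\}/\log n)$. Its annotator reacts to the learner's policy. Theorem 10 uses a single fixed annotator instead. It recovers the same exponents whenever $N_A$ is bounded, or $MN_A\le N_S$, or $\eta\le 1/(MN_A)$. For a fixed annotator outside these regimes, a further gap of at most $\sqrt{N_A}$ remains.

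The closest known phenomenon is the amplification of misspecification by the square root of the dimension under linear function approximation (Du et al., 2020; Lattimore et al., 2020). Our hard instances involve no approximation of the dynamics: every object follows the tabular MDP of its class exactly. In contrast, pointwise misspecification need not be amplified under coverability (Amortila et al., 2024).

Corruption-robust reinforcement learning treats a single MDP and an adversary that chooses which episodes to attack. The tabular regret bounds of Lykouris et al. (2021) and Wei et al. (2022) pay a factor of at least $d$ per corrupted episode. The lower bound of Zhang et al. (2021) does not grow with the number of states. Chen and Rakhlin (2025) bound the risk against general constrained adversaries in terms of a decision-estimation coefficient.

Our learner combines minimum-distance estimation (Yatracos, 1985) with elimination (Jiang et al., 2017; Sun et al., 2019). The usual layer-by-layer analysis of elimination loses a polynomial factor in the horizon. We replace it with a two-sided, multiscale chain rule for total variation, followed by a weighted Johnson bound (Johnson, 1962). The chain rule is related to the Hellinger chain rule of Foster et al. (2024) and the martingale inequalities of Burkholder (1966). A similar square-root threshold appears in the sketching of valuations (Badanidiyuru et al., 2012).

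## 2. Notation and Problem Definition

We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $\mathrm{TV}$ for total variation distance. The learner knows the following:

- the state set $S$, the initial state $\hat s$ and the action set $A$;
- the number of classes $M$ and the horizon $H$;
- the cost of each state-action pair and a cost bound $D$.

A *model* $\mu=(p,T)$ consists of a prior $p$ on $[M]$ and transition functions $T=(T_1,\dots,T_M)$. The unknown true model is $\mu^*=(p^*,T^*)$.

A path is $\tau=(s_0,a_0,\dots,s_H)$ with $s_0=\hat s$. A policy maps the path so far to a distribution on actions, without seeing the class. Let $\Pi$ be the set of policies that respect the cost bound on every path. We assume that it is nonempty. A model and a policy determine the law

$$P^\pi_\mu(i,\tau)=p(i)\prod_{h<H}\pi(a_h\mid s_0,a_0,\dots,s_h)\,T_i(s_h,a_h,s_{h+1}).$$

We set $\mathrm{dist}(\mu,\nu)=\max_{\pi\in\Pi}\mathrm{TV}(P_\mu^\pi,P_\nu^\pi)$.

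Suppose that the transitions of two single MDPs at $(s,a)$ are at total variation distance $e(s,a)$. Let $x^\pi(s,a)$ be the expected number of visits to $(s,a)$ in either one. Coupling the two until their first disagreement gives

$$\mathrm{TV}(\text{their path laws under }\pi)\le x^\pi\cdot e. \tag{1}$$

### Classification

A *classifier* is a policy $\pi\in\Pi$ together with a possibly randomized rule $f$ from paths to classes. Its accuracy is $P^\pi_{\mu^*}(f(\tau)=i)$. Its *loss* is the best accuracy of any classifier minus its own. The objective of Ghosh and Topcu is the accuracy of the rule that samples from the posterior, so our benchmark is at least as demanding as theirs.

Passing from $\mu^*$ to $\mu$ changes every accuracy by at most $\mathrm{dist}(\mu,\mu^*)$. Hence a classifier that is optimal for $\mu$ satisfies

$$\text{loss}\le 2\,\mathrm{dist}(\mu,\mu^*). \tag{2}$$

### Label noise

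In each training episode the learner picks $\pi\in\Pi$, and $(i,\tau)$ is drawn from $P^\pi_{\mu^*}$. The learner sees $\tau$ and a label reported by an *annotator*. The annotator has *noise rate* $\eta\in[0,1]$ if, conditionally on the past and on $\pi$, the label differs from $i$ with probability at most $\eta$. This bounds the error rate of an episode, not the error rate on each individual path.

An annotator is *fixed* if it is one randomized map from $(i,\tau)$ to labels, used in every episode. Noise rate $\eta$ then means that it errs with probability at most $\eta$ under every policy.

Our upper bounds use only the following consequence of the definition:

$$\mathrm{TV}\big(\text{law of (label, path) given the past and }\pi,\ P^\pi_{\mu^*}\big)\le\eta. \tag{3}$$

They therefore also hold with outliers or non-Markov dynamics that satisfy (3).

## 3. Active Learning and Sample Complexity

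We first describe the algorithm. We then relate the distance between two path laws to local differences between the transition functions, and use this relation to bound the number of policies that must be tried.

### RobustLearn

The inputs are a failure probability $\delta$ and a precision $\xi=2^{-J}$, where $J\ge1$ is an integer. Let $Q=\lceil N_SH/\xi\rceil$. Let $\mathcal G$ be the set of all $T=(T_1,\dots,T_M)$ whose entries are positive multiples of $1/Q$, so that $|\mathcal G|\le Q^{MdN_S}$. Define

$$I=\lceil\log_2H\rceil+2,\qquad R=3JIMd+1,\qquad \Delta(\omega)=2\cdot10^4J\sqrt I\,\Phi(\omega),$$

$$n_0=\left\lceil \xi^{-2}\ln\!\big(2^{M+2}(J+2)R|\mathcal G|^2/\delta\big)\right\rceil .$$

The algorithm fixes a prior $p$ in its first step, and we abbreviate $P^\pi_{(p,T)}$ to $P_T^\pi$. To *test* a policy $\pi$, it runs $\pi$ for $n_0$ episodes, forms the empirical law $\hat P^\pi$ of (label, path), and sets

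$$\mathrm{score}_\pi(T)=\max_E\,|P_T^\pi(E)-\hat P^\pi(E)|.$$

Here $E$ ranges over the sets $\{P^\pi_{T'}>P^\pi_{T''}\}$ with $T',T''\in\mathcal G$. A candidate $T\in\mathcal G$ is *$\omega$-consistent* if its score is at most $3\omega$ for every policy tested so far.

1. Run any policy for $n_0$ episodes. Let $p$ be the empirical distribution of the labels.
2. For each $\omega\in\{\xi,2\xi,4\xi,\dots,2\}$, repeat the following at most $R$ times. If there are $\omega$-consistent $T,T'$ and a policy $\pi\in\Pi$ with $\mathrm{TV}(P^\pi_T,P^\pi_{T'})>2\Delta(\omega)$, test $\pi$. Otherwise go to the next $\omega$.
3. Choose $\hat T\in\mathcal G$ to minimize the largest score over all tested policies. Return an optimal classifier for $(p,\hat T)$.

**Lemma 1.** *There is $\bar T\in\mathcal G$ such that the following holds with probability at least $1-\delta$.*

*(a) $\mathrm{dist}((p,\bar T),\mu^*)\le\eta+2\xi$.*

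*(b) For every $\omega\ge\eta+\xi$, the candidate $\bar T$ is always $\omega$-consistent. Moreover, every $\omega$-consistent $T$ has $\mathrm{TV}(P_T^\pi,P_{\bar T}^\pi)\le6\omega$ for all policies $\pi$ tested so far.*

*Proof.* Given a distribution $\nu$ on $S$, assign mass $(1+\lfloor(Q-N_S)\nu(s)\rfloor)/Q$ to each $s$, and put the remaining mass on any one state. The result dominates $(1-N_S/Q)\nu$, so it is within $\xi/H$ of $\nu$. Round $T^*$ in this way to obtain $\bar T$. By (1), path laws change by at most $\xi$.

Consider an event chosen before a batch of $n_0$ episodes. By (3) and the Azuma–Hoeffding inequality, its frequency is within $\eta+\xi$ of its $P^\pi_{\mu^*}$-probability, except with probability $2e^{-2n_0\xi^2}$. Take a union bound over the $2^M$ sets of labels in Step 1 and the $|\mathcal G|^2$ events of each test.

We get $\mathrm{TV}(p,p^*)\le\eta+\xi$, which proves (a). Every score of $\bar T$ is then at most $2\eta+3\xi\le3\omega$. The last claim follows by evaluating both scores on $E=\{P_T^\pi>P^\pi_{\bar T}\}$. □

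From now on we condition on the event of Lemma 1. Put $\phi(x)=\min(x^2,|x|)$. The next lemma is elementary and is proved in the appendix.

**Lemma 2.** *Let $0<\lambda\le1/2$. There are differentiable convex functions $\psi$ and $\Psi$ with the following properties.*

*(a) $\psi(0)=0$ and $\psi(y)\le4|y|$. For $|y|\le1$ and all $x$,*
$$\psi(y+x)-\psi(y)-\psi'(y)x\ge\phi(x).$$

*(b) $\Psi(r)\ge(1-r)_+$ and $\Psi(1)\le\lambda$. For $r>0$ and $x>-1$,*
$$\Psi(r+rx)-\Psi(r)-\Psi'(r)rx\le3\lambda\,\phi(x/\lambda).$$

Fix $T\in\mathcal G$ and a policy $\pi$. For $z=(i,s,a)$, write $T(z,s')=T_i(s,a,s')$ and define

$$g_\lambda(z)=\sum_{s'}\bar T(z,s')\,\phi\!\left(\frac{T(z,s')/\bar T(z,s')-1}{\lambda}\right),\qquad G_\lambda=\sum_{h<H}g_\lambda(z_h),$$

where $z_h=(i,s_h,a_h)$. In the next two lemmas, probabilities and expectations refer to $P^\pi_{\bar T}$.

Let $\mathcal F_h$ be generated by the class and the path up to and including $a_h$, and let $\mathcal F_H$ contain everything. Set

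$$X_h=\frac{T(z_h,s_{h+1})}{\bar T(z_h,s_{h+1})}-1,\qquad \Lambda_h=\prod_{j<h}(1+X_j).$$

Then $X_h>-1$, $\mathbb E[X_h\mid\mathcal F_h]=0$ and $\mathbb E[\phi(X_h/\lambda)\mid\mathcal F_h]=g_\lambda(z_h)$. Since $\Lambda_H$ is the likelihood ratio,

$$\mathrm{TV}(P_T^\pi,P_{\bar T}^\pi)=\tfrac12\mathbb E|\Lambda_H-1|=\mathbb E(1-\Lambda_H)_+ .$$

**Lemma 3.** *For $0<\lambda\le1/2$,*
$$\lambda\,\mathbb E\min(1,G_\lambda)\le34\,\mathrm{TV}(P_T^\pi,P^\pi_{\bar T}).$$

*Proof.* The process $Y_h=(\Lambda_h-1)/\lambda$ is a martingale. Let $\zeta$ be the first $h$ with $|Y_h|>1$, or $H$ if there is none. Doob's inequality gives $\Pr(\zeta<H)\le\mathbb E|Y_H|$.

For $h<\zeta$ we have $\Lambda_h\ge1/2$, so

$$\phi(Y_{h+1}-Y_h)=\phi(\Lambda_hX_h/\lambda)\ge\tfrac14\phi(X_h/\lambda).$$

Apply Lemma 2(a) to the steps before $\zeta$, and convexity of $\psi$ to the later steps. The linear terms have mean zero, so

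$$\tfrac14\,\mathbb E\sum_{h<\zeta}g_\lambda(z_h)\le\mathbb E\psi(Y_H)\le4\,\mathbb E|Y_H|.$$

Finally, $\min(1,G_\lambda)\le\mathbf 1\{\zeta<H\}+\sum_{h<\zeta}g_\lambda(z_h)$. The right side has mean at most $17\,\mathbb E|Y_H|=34\,\mathrm{TV}/\lambda$. □

A converse holds once we sum over scales.

**Lemma 4.** *With $\lambda_k=2^{-k}$,*
$$\mathrm{TV}(P_T^\pi,P^\pi_{\bar T})\le4\xi+8\sum_{k=1}^J\lambda_k\Pr(G_{\lambda_k}>1).$$

*Proof.* For $k\in[J]$, let $\zeta_k$ be the first $h<H$ with $\sum_{j\le h}g_{\lambda_k}(z_j)>1$, or $H$ if there is none. These are stopping times. Since $g_\lambda$ grows as $\lambda$ decreases,

$$0=:\zeta_{J+1}\le\zeta_J\le\dots\le\zeta_1\le\zeta_0:=H.$$

Put $V_k=\Lambda_{\zeta_k}/\Lambda_{\zeta_{k+1}}$. Then $\Lambda_H=\prod_{k=0}^JV_k$, and so $(1-\Lambda_H)_+\le\sum_{k=0}^J(1-V_k)_+$.

For $k\ge1$, apply Lemma 2(b) with $\lambda=\lambda_k$ to the running product $\Lambda_h/\Lambda_{\zeta_{k+1}}$ over the steps $\zeta_{k+1}\le h<\zeta_k$. The linear terms have conditional mean zero. The values $g_{\lambda_k}(z_h)$ on these steps sum to at most 1. Therefore

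$$\mathbb E[(1-V_k)_+\mid\mathcal F_{\zeta_{k+1}}]\le\lambda_k+3\lambda_k .$$

For $k<J$ we have $V_k=1$ unless $G_{\lambda_{k+1}}>1$. That event equals $\{\zeta_{k+1}<H\}$ and belongs to $\mathcal F_{\zeta_{k+1}}$. Hence

$$\mathbb E(1-\Lambda_H)_+\le\Pr(G_{\lambda_1}>1)+\sum_{k=1}^{J-1}4\lambda_k\Pr(G_{\lambda_{k+1}}>1)+4\lambda_J .$$

This implies the claim. □

We can now state the upper bound.

**Theorem 5.** *Under (3), RobustLearn uses at most $(1+(J+2)R)\,n_0$ episodes. With probability at least $1-\delta$, its loss is at most*

$$4\cdot10^5\,J\sqrt I\,\big(\Phi(\eta)+\xi\sqrt{Md}\big).$$

*In particular, it achieves loss $\tilde O(\Phi(\eta))+\epsilon$ with $\tilde O(M^3d^3N_S/\epsilon^2)$ episodes. The hidden factors are polylogarithmic in $M,d,H,1/\epsilon$ and $1/\delta$.*

The idea is that each test exposes a set of triples $(i,s,a)$ on which a consistent candidate is wrong. The new policy puts much weight on this set, and all earlier policies put little. There is no room for many such sets. The next two lemmas make this precise.

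**Lemma 6.** *Let $Z$ be a finite set, $c:Z\to[0,\infty)$ and $\alpha,\beta>0$. Let $x_1,\dots,x_r$ be nonnegative measures on $Z$. Suppose that $x_t\le c$ pointwise, that $x_t$ is supported on a set $B_t$, and that*

$$x_t(B_t)\ge\alpha,\qquad x_j(B_t)\le\beta\quad(j<t).$$

*Put $W=\sum_z\min(c(z),\beta)$. If $\alpha^2\ge2\beta W$, then $r\le3|Z|$.*

*Proof.* If $x_t(z)>\beta$, then $z$ lies in no later set $B_{t'}$, so all later measures vanish at $z$. Thus at most $|Z|$ measures have an entry above $\beta$. Discard them, and scale the other $r'$ measures down to mass exactly $\alpha$. These satisfy $x_t\le w:=\min(c,\beta)$.

Sum over the points with $w(z)>0$. Then $\sum_z x_j(z)x_t(z)/w(z)$ is at most $\beta$ for $j<t$, and at most $\alpha$ for $j=t$. By Cauchy–Schwarz,

$$(r'\alpha)^2\le W\sum_z\frac{(\sum_tx_t(z))^2}{w(z)}\le W(r'\alpha+r'^2\beta).$$

Since $W\beta\le\alpha^2/2$, we get $r'\le2W/\alpha\le\sqrt{2W/\beta}\le\sqrt{2|Z|}$. □

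**Lemma 7.** *For each $\omega\ge\eta+\xi$, Step 2 makes fewer than $R$ tests.*

*Proof.* Write $\Delta=\Delta(\omega)$. Since $\omega\le2$, we have $\Phi(\omega)\ge\omega/2$, and so $\Delta\ge8\omega\ge8\xi$.

Let $\pi_t$ be the $t$-th policy tested for this $\omega$. Of the two candidates that caused the test, one is more than $\Delta$ away from $\bar T$ under $\pi_t$. Call it $T^{(t)}$. By Lemma 1, it is within $6\omega$ of $\bar T$ under every $\pi_j$ with $j<t$.

By Lemmas 4 and 3, there is a scale $\lambda\in\{\lambda_1,\dots,\lambda_J\}$ at which the functions $g^{(t)}=g_\lambda$ and $G^{(t)}=G_\lambda$ of $T^{(t)}$ satisfy

$$P^{\pi_t}_{\bar T}(G^{(t)}>1)\ge\frac{\Delta}{16J\lambda},\qquad \mathbb E^{\pi_j}_{\bar T}\min(1,G^{(t)})\le\frac{204\,\omega}{\lambda}\quad(j<t). \tag{4}$$

Fix $\lambda$ and keep only the tests assigned to it. It suffices to show that there are at most $3IMd$ of them.

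Let $Z=([M]\times S\times A)\times\{0,\dots,I-1\}$ and

$$B_t=\{(z,\ell)\in Z:\ 2^{-\ell}\le\min(1,g^{(t)}(z))<2^{1-\ell}\}.$$

Let $N_z$ be the number of steps $h$ with $z_h=z$, and put $\bar G^{(t)}=\sum_{(z,\ell)\in B_t}2^{-\ell}N_z$. Then $\bar G^{(t)}\le G^{(t)}$.

If $G^{(t)}>1$, the terms $\min(1,g^{(t)}(z_h))$ sum to at least 1. Each term missed by $B_t$ is below $1/(2H)$, and the others are rounded down by a factor of at most 2. Thus $G^{(t)}>1$ implies $\bar G^{(t)}\ge1/4$.

Define a measure supported on $B_t$ by

$$x_t(z,\ell)=\mathbb E^{\pi_t}_{\bar T}\left[\frac{2^{-\ell}N_z}{\max(1,\bar G^{(t)})}\right].$$

We check the hypotheses of Lemma 6.

- By (4), $x_t(B_t)=\mathbb E^{\pi_t}_{\bar T}\min(1,\bar G^{(t)})\ge\alpha:=\Delta/(64J\lambda)$.
- For $j<t$, the integrands of $x_j$, summed over $B_j\cap B_t$, are at most 1 and at most $\bar G^{(t)}$. By (4), $x_j(B_t)\le\beta:=204\,\omega/\lambda$.
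- For $z=(i,s,a)$, the integrand is at most 1 and vanishes unless the class is $i$. So we may take $c(z,\ell)=p(i)$.

It follows that $W\le Id\min(1,M\beta)$. Using $\Phi(\omega)^2=d\,\omega\min(1,M\omega)$,

$$2\beta W\le\frac{2\cdot204^2\,I\,\Phi(\omega)^2}{\lambda^2}\le\frac{312.5^2\,I\,\Phi(\omega)^2}{\lambda^2}=\alpha^2 .$$

Lemma 6 bounds the number of tests at this scale by $3|Z|=3IMd$. □

*Proof of Theorem 5.* Let $\omega$ be the least value in Step 2 with $\omega\ge\eta+\xi$. Then $\omega\le4\max(\eta,\xi)$. By Lemma 7, the loop for $\omega$ ends at a time when any two $\omega$-consistent candidates are within distance $2\Delta(\omega)$.

The final scores of $\bar T$ are at most $3\omega$, so those of $\hat T$ are too. Both were therefore consistent at that time. By (2) and Lemma 1, the loss is at most

$$2\big(2\Delta(\omega)+\eta+2\xi\big)\le5\Delta(\omega).$$

Since $\Phi$ is increasing and $\Phi(4x)\le4\Phi(x)$, we have $\Phi(\omega)\le4(\Phi(\eta)+\xi\sqrt{Md})$. This proves the bound. For the last claim, take $\xi=\tilde\Theta(\epsilon/\sqrt{Md})$. □

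If the learner could test every deterministic policy, Lemma 1 would give loss $O(\eta+\xi)$. The amplification therefore comes from the limit on the number of episodes. We next show that it cannot be avoided.

## 4. Lower Bounds on the Classification Loss

Both constructions have the same outline. All costs are zero. A class is a pair $(\sigma,v)$, where the *sign* $\sigma\in\{\pm1\}$ and the *type* $v$ are independent and uniform. The model depends on a random secret $\theta$. An episode has three parts.

1. A *search*, whose transitions may depend on $v$ but not on $\sigma$ or $\theta$. It is either abandoned or ends in a probe.
2. The *probe*, a transition to one of two states named $+1$ and $-1$. If the probe is *special*, it goes to $\sigma$. Otherwise it goes to a uniformly random one. Whether it is special is determined by $\theta$, $v$ and the last state and action.
3. A final part, reached in every episode, that spells out $v$ in binary and then enters an absorbing state. It takes $O(\log M)$ states and steps.

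Unused classes have prior zero, unused states are unreachable, and unused actions copy the first action.

The sign is a fair coin that is used at most once. Hence the law of $(v,\tau)$ under a policy $\pi$ does not depend on $\theta$. Let $P_0^\pi$ be the law of (label, path) obtained by attaching an independent fair sign to $v$.

**Lemma 8.** *Suppose that the following hold.*

*(i) Every policy reaches the probe with probability $\rho$. For each $\theta$, some policy makes only special probes.*

*(ii) Each fixed $(v,\tau)$ has a special probe with probability at most $1/\Gamma$ over $\theta$.*

*(iii) The law of (label, path) in an episode depends only on $\theta$ and $\pi$. For each $\pi$, its total variation distance from $P_0^\pi$ has mean at most $2^{-t}$ over $\theta$.*

*Then every learner that uses $n$ episodes has, for some $\theta$, expected loss at least*
$$\frac\rho2\left(1-\frac1\Gamma-n2^{-t}\right).$$

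*Proof.* Given $(v,\tau)$ without a special probe, the sign is uniform. A classifier with policy $\pi$ thus has accuracy at most $\frac12+\frac12\Pr^\pi(\text{special})$. Reading $v$ and the probe attains this bound. By (i), the best accuracy is $(1+\rho)/2$.

Compare real training with training on the laws $P_0^\pi$. In the latter, all the learner's choices are independent of $\theta$. Couple the two episode by episode. By (iii), they differ with probability at most $n2^{-t}$, averaged over $\theta$.

By (i) and (ii), a final policy that is independent of $\theta$ makes a special probe with average probability at most $\rho/\Gamma$. No policy exceeds $\rho$. So the real final policy averages at most $\rho(1/\Gamma+n2^{-t})$, and the claim follows. □

We also need a Chernoff bound. If $X$ is a sum of independent $[0,1]$-valued variables and $r\ge6\,\mathbb EX$, then

$$\Pr(X\ge r)\le4^{-r}\,\mathbb E\,4^X\le4^{-r}e^{3\mathbb EX}\le2^{-r}. \tag{5}$$

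### A general annotator

The first construction follows the pattern of lower bounds for statistical queries (Kearns, 1998).

**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $M,n\ge2$, $2\le N_A\le N_S$, $\min(N_S,H)\ge C\log(MN_S)$ and $0<\eta\le1$. For every learner that uses $n$ episodes, there are a model and an annotator of noise rate $\eta$ for which the expected loss is at least*
$$\frac{\min\{1,\Phi(\eta)\}}{C\log n}.$$

*Proof.* Let $m_1,m_2,K_1,K_2$ be powers of two, with $m_1=1$ or $K_2=1$. An *index* is $j=(j_1,j_2)\in[m_1]\times[m_2]$. A *symbol* is $k=(k_1,k_2,k_3)\in[K_1]\times[K_2]\times A$. There are $m=m_1m_2$ indices and $\Gamma=K_1K_2N_A\ge2$ symbols. The secret $\theta$ is a uniformly random map from indices to symbols. The type is $v=(j_2,\kappa)$ with $\kappa\in[K_2]$.

The search is abandoned at once with probability $1-q$. Otherwise it proceeds as follows.

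- The object spells out $j_2$. It then draws $j_1$ uniformly and stores it in the state.
- The agent enters $k_2$ bit by bit. The search is abandoned at the first bit that differs from $\kappa$.
- The agent enters $k_1$ bit by bit, and it is stored in the state.
- The agent plays the action $k_3$, which triggers the probe. The probe is special if $k=\theta(j)$.

This uses $2m_2K_2$ classes, at most $2m_1K_1+O(\log M)$ states, and $O(\log(MN_S))$ steps. Conditions (i) and (ii) hold with $\rho=q/K_2$. Put $t=\lceil\log_2n\rceil+6$, and choose $q$ so that

$$\rho=\min\{1/K_2,\ \eta\min(m,\Gamma)/t\}.$$

If the current policy makes a special probe with probability at most $\eta$, the annotator replaces the sign by a fresh fair sign after each special probe. In all other cases it tells the truth. Its noise rate is at most $\eta$. For policies of the first kind, the learner sees exactly $P_0^\pi$.

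Fix $\pi$. The probe is reached with index $j$ with probability $\rho/m$. Hence $\Pr^\pi(\text{special})=(\rho/m)\sum_jY_j$, where $Y_j$ is the conditional probability that the symbol is $\theta(j)$. Over $\theta$, the $Y_j$ are independent, lie in $[0,1]$ and have mean $1/\Gamma$. Apply (5) with $r=\max(6m/\Gamma,t)$. Except with probability $2^{-t}$,

$$\Pr{}^\pi(\text{special})\le\rho\, t/\min(m,\Gamma)\le\eta .$$

This proves (iii), and Lemma 8 gives loss at least $\rho/8$.

It remains to choose the sizes. For $M>d$, let $Z=\min\{M/d,\max(1,1/(\eta d))\}$. Start from the following real values.

| Case | $m_1$ | $m_2$ | $K_1$ | $K_2$ | $m=\Gamma$ |
|---|---|---|---|---|---|
| $M\le d$ | $\sqrt{d/M}$ | $M$ | $\sqrt{MN_S/N_A}$ | $1$ | $\sqrt{Md}$ |
| $M>d$ | $1$ | $d\sqrt Z$ | $N_S$ | $\sqrt Z$ | $d\sqrt Z$ |

All values are at least 1, with $m_1K_1=N_S$ and $m_2K_2\le M$. In both rows, $\min(1/K_2,\eta m)\ge\min\{1,\Phi(\eta)\}$.

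Replace each of the four values $x$ by the largest power of two that is at most $\max(1,x/4)$. The construction now fits in $M$ classes and $N_S$ states. The numbers $m$ and $\Gamma$ shrink by a factor of at most 64, so $\rho\ge\min\{1,\Phi(\eta)\}/(64t)$. □

### A fixed annotator

The annotator above needs to know the policy. If it hid the sign after every special probe, it would err often under the policy that knows $\theta$. A fixed annotator has to recognize that policy from a single path. We arrange this by making the agent commit to many symbols, without knowing which of them will count.

**Theorem 10.** *For every $\gamma>0$ and $c\ge1$ there is a constant $C$ with the following property. Let $M\ge2$, $2\le N_A\le\min(N_S,H)$, $\min(N_S,H)\ge C\log(MN_S)$ and $0<\eta\le1$. For every learner that uses $n\le(MN_S)^c$ episodes, there are a model and a fixed annotator of noise rate $\eta$ for which the expected loss is at least*

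$$C^{-1}(MN_S)^{-\gamma}\min\{1,\ \eta\sqrt{Md},\ \sqrt{\eta N_S}\}.$$

*If $M=N_A=2$ and $\eta\ge CN_S^{\gamma-1/2}$, the model can be chosen to have a perfect classifier, while the learner's expected accuracy is at most $1/2+o(1)$ as $N_S\to\infty$.*

Choose a constant integer $K\ge2$ so large that $u=\lceil c\log_2K\rceil$ satisfies $e^6u\le K^\gamma$. Put

$$\bar L=\lceil\log_K(MN_S)\rceil+1,\qquad t=6u\bar L .$$

The search is abandoned at once with probability $1-q$. Otherwise it runs through $L=r_1+r_2+r_3+1\le\bar L$ levels. Level $l$ has an alphabet $[K_l]$ and $m_l=uK_l$ positions. We take $K_l=K$ for $l<L$, and $K_L=b$ with $2\le b\le N_A$. The secret consists of independent uniform symbols $\theta_{l,j}\in[K_l]$, one for each level and position.

In level $l$ the agent submits symbols for positions $1,2,\dots$ in turn. The level ends just after the submission at an *exit position* $j_l$, which is uniform on $[m_l]$. Let $k_l$ be the symbol submitted there.

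The state contains the current level and position. For $l<L$, a symbol is selected along a chain of $K$ states with the two actions "accept" and "next". The last state of the chain always accepts. In level $L$ the symbol is the action itself. The levels come in the following order.

- **$r_1$ filter levels.** The position $j_l$ and a uniform symbol $\kappa_l$ are components of the type. The search is abandoned unless $k_l=\kappa_l$. Nothing is stored.
- **$r_2$ class levels.** The position $j_l$ is a component of the type. The symbol $k_l$ is stored in the state.
- **$r_3$ state levels.** The object exits at position $j$ with conditional probability $1/(m_l-j+1)$. Both $j_l$ and $k_l$ are stored.
- **The last level.** The object exits as in a state level, and the exit transition is the probe.

All components of the type are independent. The probe is special if $k_l=\theta_{l,j_l}$ for every $l$. Given $\theta$, this is determined by the type, the state and the action. So each class is an MDP with time-independent transitions.

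Conditions (i) and (ii) of Lemma 8 hold with

$$\rho=qK^{-r_1},\qquad \Gamma=bK^{L-1}.$$

The policy in (i) submits $\theta_{l,j}$ at every position.

Call a submission a *match* if it equals the secret symbol of its position. Call a path *ordinary* if it has at most $t$ matches. The annotator reports the true class, except that it replaces the sign by a fresh fair sign when the path is ordinary and the probe is special.

**Lemma 11.** *For every $\theta$ and every policy, including policies that depend on $\theta$,*
$$\Pr(\text{special and ordinary})\le\rho\,e^{6\bar L}/\Gamma .$$

*Proof.* On this event, the exit of each level $l$ occurs at the $n_l$-th match of that level, where $n_l\ge1$ and $\sum_ln_l\le t$. There are $\binom tL$ such tuples $(n_l)$. Fix one of them, and fix the agent's random bits.

Condition on the history up to the start of level $l$. The position $j_l$, and $\kappa_l$ if present, are still independent and uniform. Before the exit, the agent observes only that the exit has not yet happened. Its submissions therefore follow a fixed word.

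At most one position holds the $n_l$-th match of this word, and $j_l$ equals that position with probability $1/m_l$. A filter level is passed with a further factor $1/K$. So the tuple has probability at most $\rho/\prod_lm_l=\rho/(u^L\Gamma)$. Finally,

$$\binom tL u^{-L}\le\frac{(6\bar L)^L}{L!}\le e^{6\bar L}. \qquad\square$$

*Proof of Theorem 10.* Choose $q$ so that

$$\rho=\min\{K^{-r_1},\ \eta\,\Gamma e^{-6\bar L}\}. \tag{6}$$

By Lemma 11, the annotator has noise rate at most $\eta$.

Given $(v,\tau)$ with $\tau$ ordinary, the reported sign is fair. The distance in (iii) is therefore at most the probability that the path is not ordinary. The law of the path does not depend on $\theta$. For a fixed path and random $\theta$, the number of matches is a sum of independent indicators with mean at most $uL\le t/6$. So (5) gives (iii). Since $2^t\ge(MN_S)^{6c}\ge4n$, Lemma 8 gives loss at least $\rho/8$.

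We now choose the sizes. The construction has $2(uK^2)^{r_1}(uK)^{r_2}$ classes. The stored record finally takes $U=K^{r_2}(uK^2)^{r_3}$ values, and its range grows geometrically over the levels that store something. Hence there is a constant $C_1=C_1(K,u)\ge1$ such that the construction needs at most

$$C_1\big(Ub+\log(MN_S)\big)\ \text{states}\qquad\text{and}\qquad C_1\big(b+\log(MN_S)\big)\ \text{steps}.$$

Set

$$b=\max\Big(2,\Big\lfloor \frac{N_A}{2C_1}\Big\rfloor\Big),\qquad B_S=\frac{N_S}{2C_1b},\qquad B_M=\frac M2,$$

$$B=\min(B_S,B_M),\qquad Z=\min\Big\{\frac{B_M}B,\ \max\Big(1,\frac1{\eta N_S}\Big)\Big\}.$$

For large $C$, all these numbers are at least 1. Let $r_1,r_2,r_3\ge0$ be the largest integers with

$$(uK^2)^{r_1}\le Z,\qquad (uK)^{r_2}\le B,\qquad (uK^2)^{r_3}\le B_S/B .$$

Then $U\le B_S$ and there are at most $M$ classes. For large $C$, the construction fits in $N_S$ states and $H$ steps. Also $K^{L-1}\le ZB_S\le MN_S$, so $L\le\bar L$.

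The first term of (6) is at least $Z^{-1/2}\ge\min(1,\sqrt{\eta N_S})$. For the second, maximality of $r_1,r_2,r_3$ gives

$$\Gamma\ge\frac{b\sqrt{B_SBZ}}{K^3u^{L+2}} .$$

The choice of $K$ gives $(e^6u)^{\bar L}=O((MN_S)^\gamma)$, with constants depending on $\gamma$ and $c$. So the second term of (6) is $\Omega\big((MN_S)^{-\gamma}\,\eta b\sqrt{B_SBZ}\big)$. There are two cases.

- If $Z=B_M/B$, then $\eta b\sqrt{B_SBZ}=\eta b\sqrt{B_SB_M}=\Omega(\eta\sqrt{Md})$.
- Otherwise $B=B_S$ and $Z\ge1/(\eta N_S)$. Then $\eta b\sqrt{B_SBZ}=\eta bB_S\sqrt Z=\Omega(\sqrt{\eta N_S})$.

This proves the main bound.

If $M=N_A=2$, then $r_1=0$, and (6) gives $\rho=1$ once $\eta\ge CN_S^{\gamma-1/2}$. The best accuracy is then 1. Both $1/\Gamma$ and $n2^{-t}$ tend to zero, so Lemma 8 gives loss at least $1/2-o(1)$. □

## 5. Learning in Polynomial Time

RobustLearn searches an exponentially large set. We now show that the factor $\sqrt d$ can be reached in polynomial time. In this section, costs are nonnegative integers and $D$ is written in unary. Linear functions of the visit counts of one known MDP can then be maximized over $\Pi$ by dynamic programming.

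Like Ghosh and Topcu, we explore for one class at a time. For a known MDP with visit counts $x^\pi\in[0,H]^{S\times A}$, its *cover* consists of two families of policies.

1. For each pair $z$, a policy $\pi_z$ that maximizes $x^\pi(z)$.
2. For $j=1,\dots,k$, a policy $\pi_j$ that maximizes $\sum_zx^\pi(z)/y_{j-1}(z)$, where $y_0\equiv H$ and $y_j=y_{j-1}+x^{\pi_j}$.

We take $k=\lceil dH/\xi\rceil$. The second family is a greedy form of the logarithmic exploration design of Li et al. (2024).

**Lemma 12.** *Let $e\in[0,1]^{S\times A}$ and $B\ge\xi$. If $x^\pi\cdot e\le B$ for every $\pi$ in the cover, then for every $\pi\in\Pi$,*
$$x^\pi\cdot e\le B\sqrt{2d\log_2(1+k)} .$$

*Proof.* Write $x=x^\pi$. The greedy choice and the inequality $a\le\log_2(1+a)$ on $[0,1]$ give

$$k\sum_z\frac{x(z)}{y_k(z)}\le\sum_{j,z}\frac{x^{\pi_j}(z)}{y_{j-1}(z)}\le\sum_z\log_2\frac{y_k(z)}{H}\le d\log_2(1+k).$$

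The first family gives $x(z)e(z)\le B$ for each $z$. The second gives $y_k\cdot e\le dH+kB\le2kB$. By Cauchy–Schwarz,

$$(x\cdot e)^2\le\Big(\sum_z\frac{x(z)}{y_k(z)}\Big)\Big(\sum_zx(z)y_k(z)e(z)^2\Big)\le\frac{d\log_2(1+k)}k\cdot2kB^2 . \qquad\square$$

**Theorem 13.** *Under (3), there is an algorithm that does not know $\eta$, runs in time polynomial in $M,d,H,D,1/\xi$ and $\log(1/\delta)$, and with probability at least $1-\delta$ returns a model $\hat\mu$ with*

$$\mathrm{dist}(\hat\mu,\mu^*)=O\Big(H^2M\sqrt{d\log(2dH/\xi)}\,(\eta+\xi)\Big).$$

*Proof.* Put $w=\eta+\xi$. Estimate the prior to within $w$ by label frequencies, which takes $O((M+\log(1/\delta))/\xi^2)$ episodes. Then treat each class $i$ separately, for $R'=\lceil2dN_S/\xi^2\rceil$ rounds.

In round $r$ we hold a transition function $T^{(r)}$, arbitrary at first, and run each policy $\pi$ in its cover. For each episode, count the transitions from $z$ to $s'$ if the label is $i$, and record zero otherwise. Let $\hat F^\pi(z,s')$ be the average count, and put $\hat x^\pi(z)=\sum_{s'}\hat F^\pi(z,s')$.

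Let $x_*^\pi$ be the visit counts in $T_i^*$. A count vector has $\ell_1$ norm at most $H$. By (3) and the Azuma–Hoeffding inequality, polynomially many episodes ensure that

$$\sum_{z,s'}\big|\hat F^\pi(z,s')-p^*(i)\,x_*^\pi(z)\,T_i^*(z,s')\big|\le2Hw \tag{7}$$

holds for all classes, rounds and cover policies with the required probability. Define the convex function

$$f_r(T)=\max_{\pi\text{ in the cover}}\ \sum_{z,s'}\big|\hat F^\pi(z,s')-\hat x^\pi(z)T(z,s')\big| .$$

By (7), $f_r(T_i^*)\le4Hw$. We obtain $T^{(r+1)}$ by a projected subgradient step on $f_r$.

The subgradients have Euclidean norm at most $H\sqrt{N_S}$, and the domain has diameter at most $\sqrt{2d}$. For any sequence of convex functions, online gradient descent with the standard fixed step size has average regret at most the product of these two numbers divided by $\sqrt{R'}$ (Zinkevich, 2003). Here that is at most $H\xi$. We return the $T^{(r)}$ with the least value of $f_r(T^{(r)})$. This value is at most $5Hw$.

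Let $e(z)=\mathrm{TV}(T^{(r)}(z,\cdot),T_i^*(z,\cdot))$. For $\pi$ in the cover of $T^{(r)}$, the triangle inequality gives $\hat x^\pi\cdot e\le\frac92Hw$. By (7), $p^*(i)\,x_*^\pi\cdot e\le7Hw$.

Suppose that $p^*(i)>0$. By (1), the path laws of $T^{(r)}$ and $T_i^*$ under $\pi$ differ by at most $7Hw/p^*(i)$. The sum of $e$ along a path lies in $[0,H]$. So the visit counts in $T^{(r)}$ satisfy

$$x^\pi\cdot e\le(1+H)\frac{7Hw}{p^*(i)}\le\frac{14H^2w}{p^*(i)} .$$

Lemma 12 and (1) now bound the distance between the two path laws, under every policy, by

$$\frac{14H^2w\sqrt{2d\log_2(1+k)}}{p^*(i)} .$$

Multiply by $p^*(i)$, sum over the classes, and add the error $w$ in the prior. □

By (2), an optimal classifier for $\hat\mu$ has loss of the same order. Computing that classifier is the known-model planning problem, which Theorem 13 does not address. For two classes and logarithmic horizon, Theorem 9 shows that this loss is optimal up to logarithmic factors.

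## References

Amortila, P., Cao, T., and Krishnamurthy, A. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. In *COLT*, 2024.

Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N., and Roughgarden, T. Sketching valuation functions. In *SODA*, 2012.

Burkholder, D. L. Martingale transforms. *Annals of Mathematical Statistics*, 37, 1966.

Chen, F. and Rakhlin, A. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

Foster, D. J., Han, Y., Qian, J., and Rakhlin, A. Online estimation via offline estimation: An information-theoretic framework. In *NeurIPS*, 2024.

Ghosh, A. and Topcu, U. Active learning and classification of Markov decision processes. Working paper.

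Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. E. Contextual decision processes with low Bellman rank are PAC-learnable. In *ICML*, 2017.

Johnson, S. M. A new upper bound for error-correcting codes. *IRE Transactions on Information Theory*, 8, 1962.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. RL for latent MDPs: Regret guarantees and a lower bound. In *NeurIPS*, 2021.

Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

Li, G., Yan, Y., Chen, Y., and Fan, J. Minimax-optimal reward-agnostic exploration in reinforcement learning. In *COLT*, 2024.

Lykouris, T., Simchowitz, M., Slivkins, A., and Sun, W. Corruption-robust exploration in episodic reinforcement learning. In *COLT*, 2021.

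Sun, W., Jiang, N., Krishnamurthy, A., Agarwal, A., and Langford, J. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. In *COLT*, 2019.

Wei, C.-Y., Dann, C., and Zimmert, J. A model selection approach for corruption robust reinforcement learning. In *ALT*, 2022.

Wu, B., Ahmadi, M., Bharadwaj, S., and Topcu, U. Cost-bounded active classification using partially observable Markov decision processes. In *ACC*, 2019.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

Zhang, X., Chen, Y., Zhu, X., and Sun, W. Robust policy gradient against strong data corruption. In *ICML*, 2021.

Zhou, R., Wang, R., and Du, S. S. Horizon-free and variance-dependent reinforcement learning for latent Markov decision processes. In *ICML*, 2023.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

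## 6. Appendix

*Proof of Lemma 2.* (a) Let $\psi(y)=y^2$ for $|y|\le2$, and $\psi(y)=4|y|-4$ otherwise. This function is convex, differentiable and at most $4|y|$.

Fix $|y|\le1$. The remainder $\psi(y+x)-\psi(y)-\psi'(y)x$ equals $x^2$ for $|x|\le1$. It is convex in $x$, vanishes at 0, and equals 1 at $\pm1$. So it is at least $|x|$ for $|x|\ge1$.

(b) Let

$$\Psi(r)=\begin{cases}1-r,& r\le1-\lambda,\\[2pt] (1+\lambda-r)^2/(4\lambda),&|r-1|\le\lambda,\\[2pt] 0,& r\ge1+\lambda.\end{cases}$$

This function is convex and differentiable. It lies above its tangents $1-r$ and $0$, and $\Psi(1)=\lambda/4$. Its derivative takes values in $[-1,0]$ and is $1/(2\lambda)$-Lipschitz.

For $0<r\le3$, the remainder is therefore at most

$$\min\Big(\frac{r^2x^2}{4\lambda},\ r|x|\Big)\le3\min\Big(\frac{x^2}\lambda,\ |x|\Big)=3\lambda\,\phi(x/\lambda).$$

For $r>3$, the remainder equals $\Psi(r+rx)\le1$. It is nonzero only if $r(1+x)<3/2$, which forces $x<-1/2$. In that case $3\lambda\,\phi(x/\lambda)=3|x|>1$. □
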